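\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}[section]
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Rmax{\mathbb{R}_{\max}}
\def\eps{\varepsilon}

\title{Tropical pseudoquadratic optimization\\ as a single mean-payoff game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that tropical pseudolinear and pseudoquadratic optimization with general two-sided constraints needs no search over the objective value. Any solution of one parameter-free two-sided system, found by solving one mean-payoff game, gives the optimum in closed form. If only games of the original size are allowed, then $O(\nu\log n)$ of them suffice for real data with $n$ variables and $\nu$ finite entries. In contrast, the Newton scheme of Parsons, Sergeev and Wang can need $2^{\Omega(\sqrt n)}$ games, however its ties are broken.
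\end{abstract}

\section{Introduction}

Tropical linear algebra describes systems whose events wait for one another, and its optimization problems arise in scheduling and related areas~\cite{BCOQ,But}. When the constraints only bound the variables and their differences, many of these problems have explicit solutions, as in the work of Krivulin~\cite{Kri}. General two-sided constraints are harder: Akian, Gaubert and Guterman~\cite{AGG} proved that deciding their solvability is equivalent to solving a mean-payoff game (MPG). An optimization method can therefore be measured by the number and the size of the games it solves. Gaubert, Katz and Sergeev~\cite{GKS} treated linear-fractional objectives by a sequence of games depending on a parameter, and Parsons, Sergeev and Wang~\cite{PSW} did so for pseudolinear and pseudoquadratic objectives. In this paper we eliminate the parameter and replace the sequence by one game.

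We work in $\Rmax=\R\cup\{-\infty\}$ with $a\oplus b=\max(a,b)$ and $a\otimes b=a+b$. Tropical products of matrices and vectors are written by juxtaposition, so that $(AB)_{ij}=\max_k(A_{ik}+B_{kj})$, while $\lambda\otimes A$ adds $\lambda$ to every entry of $A$. Products and powers of scalars are the ordinary ones. A matrix is \emph{finite} if all its entries are real, and $x^-$ is the transpose of the vector $-x$. The problem studied in~\cite{PSW} is the following.

\begin{problem}[Pseudoquadratic optimization]\label{prob:pq}
Let $C\in\Rmax^{n\times n}$, $p\in\Rmax^n$, $q\in(\R\cup\{+\infty\})^n$, $U,V\in\Rmax^{m\times n}$ and $b,d\in\Rmax^m$. Find the optimal value and a minimizer of
\[
\min_{x\in\R^n}\ x^-Cx\oplus x^-p\oplus q^-x\qquad\text{subject to}\qquad Ux\oplus b\le Vx\oplus d .
\]
The problem is called \emph{pseudolinear} if all entries of $C$ are $-\infty$.
\end{problem}

We pass to homogeneous coordinates $z=(x,0)$, and put $N=n+1$ and
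\[
A=(U\ \ b),\qquad B=(V\ \ d),\qquad D=\begin{pmatrix}C&p\\ q^-&-\infty\end{pmatrix}.
\]
The objective becomes $f(z)=z^-Dz$, which does not change when a constant is added to all entries of $z$. We assume that every row of $B$ has a finite entry, since any other constraint is void or has no finite solution. The size of our game depends on a factorization of $D$.

\begin{problem}[Factored form]\label{prob:fact}
Let $D=PQ$, where $P\in\Rmax^{N\times r}$ has a finite entry in each column, $Q\in\Rmax^{r\times N}$ and $1\le r\le N$. Find the optimal value $\lambda^*$ and a minimizer of $f(z)=z^-Dz$ on
\[
K=\{z\in\R^N\colon Az\le Bz\}.
\]
\end{problem}

One can always take $r=N$, the tropical identity matrix as $P$, and $Q=D$. A pseudolinear problem has $r\le2$, with
\begin{equation}\label{e:PQ}
P=\begin{pmatrix}p&-\infty\\-\infty&0\end{pmatrix},\qquad
Q=\begin{pmatrix}-\infty&0\\ q^-&-\infty\end{pmatrix}
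\end{equation}
(if $p$ has no finite entry, drop the first column of $P$ and the first row of $Q$).

Two schemes for Problem~\ref{prob:pq} are given in~\cite{PSW}. Bisection is exact for integer data, and its number of games grows with the logarithm of the entries. The Newton scheme accepts real data, and its number of games is bounded by the number of strategies of player Max~\cite[Proposition 5.1]{PSW}, which can be $(n+1)^m$. Our main result reduces this number to one.

\begin{theorem}\label{t:main}
Problem~\ref{prob:fact} reduces to finding a finite solution of one explicit two-sided system with $r(m+2N+r)$ unknowns and $r(m+3N+r)$ inequalities. The system is solvable if and only if the problem is feasible. From any finite solution, $O(mn+n^3)$ arithmetic operations either detect unboundedness or produce $\lambda^*$ and a minimizer.

Hence Problem~\ref{prob:pq} is solved by one MPG with $O(n(m+n))$ nodes, and its pseudolinear case by one MPG with $O(m+n)$ nodes. For integer data of modulus at most $M$, the weights are integers of modulus $O(n^4M)$. For arbitrary real data they are germs $\alpha+\beta\eps$, as in the Newton scheme of~\cite{PSW}.
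\end{theorem}

When $P$ is the identity, the system amounts to the commutator inequality
\begin{equation}\label{e:comm}
AX\le BX,\qquad DX\oplus\Pi B\le XD\oplus\Pi A
\end{equation}
in unknown matrices $X$ and $\Pi$. After two simple adjustments of the data, every finite solution gives $\lambda^*=\rho(EDX)-\rho(X)$, where $\rho$ is the maximum cycle mean and $E$ is the spectral projector of $X$.

In linear-fractional programming an elementary cycle of the game meets the parameter at most once. Here it can do so up to $n+1$ times, and all these occurrences must be cancelled. Our system can be read as a product of the parametric game with its negative, in which the two factors take turns whenever the parameter is paid. The product of an ordinary MPG with its negative was used by Dorfman and Zwick~\cite{DZ} in their study of strategy recovery. They observe that an optimal strategy in the product need not split into strategies of the factors, and they get round this with polynomially many further games. Our main new step removes this obstacle. Every solution of our system yields matrices with $WZ\le ZW$, and this inequality turns what is left of the problem into an ordinary tropical eigenproblem. The latter fact is akin to the existence of common eigenvectors of commuting matrices, see Katz, Schneider and Sergeev~\cite{KSS}. The dual half of our system is a certificate in the spirit of the tropical Farkas lemma of Allamigeon, Gaubert and Katz~\cite{AGK}.

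We add two results on methods that keep the parameter. Theorem~\ref{t:bis} solves Problem~\ref{prob:pq} exactly, for real data, with at most $8\nu\log_2(2n+2)$ games of the original size, where $\nu$ is the number of distinct finite entries. This is useful when $r$ is large; we do not know whether one game with $O(m+n)$ nodes suffices in that case. Theorem~\ref{t:newton} shows that no polynomial bound holds for the Newton scheme of~\cite{PSW}, even on pseudolinear problems. Hassan, Aminu and Muhammad~\cite{HAM} report adversarial instances for a different Newton scheme, which traces the whole Pareto front of a bi-objective problem.

Mean-payoff games have recently been shown to be solvable in strongly polynomial time. See Comin~\cite{Com}, who credits the first such bound to OpenAI and gives explicit exponents, and Lu, Xiao and Fang~\cite{LXF} for real weights. For integer data, strong polynomiality of Problem~\ref{prob:pq} can thus already be deduced by combining bisection with the rounding of Frank and Tardos~\cite{FT}, at the cost of $O(\nu^3+\nu^2\log n)$ games. Our results lower this count, and their proofs do not depend on any particular solver.

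Section~\ref{s:prel} collects the facts that we use. Section~\ref{s:main} proves Theorem~\ref{t:main}. Sections~\ref{s:bis} and~\ref{s:newton} deal with bisection and Newton iterations, and Section~\ref{s:ex} works through an example.

\section{Preliminaries}\label{s:prel}

\subsection{Tropical linear algebra}

For finite $z$, the inequality $f(z)\le\lambda$ is equivalent to $Dz\le\lambda\otimes z$. The vector $P^\sharp z=(z^-P)^-$ is finite, and it is the greatest $u$ with $Pu\le z$.

Let $T$ be a finite $r\times r$ matrix, and let $\rho(T)$ be the maximum cycle mean of its weighted digraph. Then $\rho(T)$ is the only eigenvalue of $T$, and it has a finite eigenvector. Both can be computed in $O(r^3)$ operations. If $Ty\le\lambda\otimes y$ for a finite $y$, then $\rho(T)\le\lambda$. For these facts see~\cite{BCOQ,But}.

Now let $Z$ be finite with $\rho(Z)=0$, and let $Z^*=I\oplus Z\oplus\dots\oplus Z^{r-1}$. Call a node \emph{critical} if it lies on a cycle of weight zero. The \emph{spectral projector} of $Z$ is the finite matrix $E$ with entries
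\[
E_{ij}=\max_{c\ \text{critical}}\,(Z^*_{ic}+Z^*_{cj}).
\]
It can be computed in $O(r^3)$ operations. If $\rho(Z)\ne0$, the spectral projector of $Z$ is defined as that of $(-\rho(Z))\otimes Z$. The following property is standard~\cite{BCOQ}.

\begin{proposition}\label{p:proj}
If $\rho(Z)=0$, then $E=\bigoplus_{l\ge k}Z^l$ for all large $k$. Consequently $ZE=EZ=EE=E$.
\end{proposition}

\begin{proof}
The entry $E_{ij}$ is the greatest weight of a walk from $i$ to $j$ through a critical node. Inserting cycles of weight zero makes such a walk as long as we like. A walk that avoids the critical nodes decomposes into a path and negative cycles, so its weight tends to $-\infty$ with its length. This proves the formula, and the identities follow from it.
\end{proof}

\subsection{Two-sided systems and mean-payoff games}\label{ss:games}

In the MPG of a two-sided system, Min moves from a variable to an inequality that contains it on the left, and Max moves from an inequality to a variable on its right. Both players have optimal positional strategies~\cite{EM}. The system has a finite solution if and only if all values of the game are nonnegative~\cite{AGG}.

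A strategy of Max turns the system into difference constraints $z_j\le w+z_l$, which we view as arcs $j\to l$ of weight $w$. Such constraints are solvable if and only if there is no negative cycle. In that case one solution takes $z_j$ to be the least weight of a walk from $j$, the empty walk included. We count this shortest path computation as part of solving a game.

For Problem~\ref{prob:fact} we use a digraph $G$ on the nodes $1,\dots,N$, with loops and parallel arcs allowed. It has
\begin{itemize}
\item a \emph{constraint arc} $j\to l$ of weight $B_{il}-A_{ij}$ for every $i$ such that both entries are finite;
\item an \emph{objective arc} $j\to l$ of weight $-D_{lj}$ whenever $D_{lj}$ is finite.
\end{itemize}
Cycles are elementary. For a cycle $\gamma$ of weight $w(\gamma)$ with $t(\gamma)$ objective arcs, put
\[
\lambda(\gamma)=\inf\{\lambda\in\R\colon w(\gamma)+t(\gamma)\lambda\ge0\}.
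\]
This is $-w(\gamma)/t(\gamma)$ if $t(\gamma)\ge1$, and $\pm\infty$ otherwise.

A strategy $\sigma$ of Max selects a finite entry $B_{i\sigma(i)}$ in each row $i$. Let $K^\sigma$ be the set of finite $z$ with $(Az)_i\le B_{i\sigma(i)}+z_{\sigma(i)}$ for all $i$, so that $K=\bigcup_\sigma K^\sigma$. Let $G^\sigma$ consist of the objective arcs and of the constraint arcs with $l=\sigma(i)$. The criterion for difference constraints gives
\begin{equation}\label{e:lsigma}
\lambda^\sigma:=\inf_{K^\sigma}f=\max_{\gamma\subseteq G^\sigma}\lambda(\gamma),\qquad \lambda^*=\min_\sigma\lambda^\sigma,
\end{equation}
and finite infima are attained. Here $\inf\emptyset=+\infty$ and $\max\emptyset=-\infty$.

Let $M\ge1$ bound the moduli of the finite entries of $A,B,P,Q$, with $M$ an integer if the data are integer. Put $\Lambda=2NM+1$. Arc weights have modulus at most $2M$, so every finite $\lambda(\gamma)$ lies strictly between $-\Lambda$ and $\Lambda$.

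\begin{proposition}\label{p:eval}
If $K^\sigma\ne\emptyset$, then $\lambda^\sigma$ can be computed in $O(mn+n^3)$ operations, together with a minimizer on $K^\sigma$ when $\lambda^\sigma$ is finite.
\end{proposition}

\begin{proof}
The constraint arcs of $G^\sigma$ form no negative cycle. For all $j,l$, compute the least weight of a walk from $j$ to $l$ that consists of one objective arc followed by constraint arcs. Decomposing closed walks into cycles shows that the minimum cycle mean of the resulting matrix is $-\lambda^\sigma$, and Karp's algorithm~\cite{Karp} finds it. One more shortest path computation, with $\lambda^\sigma$ added to the objective arcs, gives a minimizer.
\end{proof}

\section{A parameter-free MPG representation}\label{s:main}

\subsection{Reduction to a finite factor}

\begin{proposition}\label{p:finite}
Replace each entry $-\infty$ of $Q$ by $-H$, where $H=M+\Lambda+n(2M+\Lambda)$, and let $f'$ be the new objective. If $\lambda^*$ is finite, then $\min_Kf'=\lambda^*>-\Lambda$, and every minimizer of $f'$ minimizes $f$. If $\lambda^*=-\infty$, then $\min_Kf'\le-\Lambda$.
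\end{proposition}

\begin{proof}
Every new term in the product $PQ$ is at most $M-H$. Hence
\[
f(z)\le f'(z)\le\max\Bigl(f(z),\ M-H+\max_{j,l}(z_j-z_l)\Bigr).
\]
Let $\lambda=\max(\lambda^*,-\Lambda)$, and take $\sigma$ with $\lambda^\sigma=\lambda^*$. Add $\lambda$ to the objective arcs of $G^\sigma$. The shortest path solution $z\in K^\sigma$ then satisfies $f(z)\le\lambda$ and $z_j-z_l\le n(2M+\Lambda)$ for all $j,l$. So $f'(z)\le\max(\lambda,-\Lambda)=\lambda$, and both claims follow.
\end{proof}

In the rest of this section we assume that \emph{$Q$ is finite}. Then $D$ has a finite diagonal entry, which bounds $f$ from below. So $\lambda^*$ is finite whenever $K\ne\emptyset$.

\subsection{The system and its solvability}

The unknowns are finite matrices $X\in\R^{N\times r}$, $Y\in\R^{r\times N}$, $Z\in\R^{r\times r}$ and $\Pi\in\R^{r\times m}$. The system is
\begin{subequations}\label{e:S}
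\begin{align}
AX&\le BX,\label{e:Sa}\\
PZ&\le X,\label{e:Sb}\\
QX&\le YP,\label{e:Sc}\\
\Pi B&\le Y,\label{e:Sd}\\
Y&\le\Pi A\oplus ZQ.\label{e:Se}
\end{align}
\end{subequations}
No term contains two unknown matrices. So, entry by entry, this is an ordinary two-sided system, of the size stated in Theorem~\ref{t:main}. Each unknown occurs on some left-hand side, and each right-hand side has a finite coefficient, so both players can always move in its MPG.

If $P=I$ and $Q=D$, then~\eqref{e:S} implies~\eqref{e:comm}. Conversely, a solution of~\eqref{e:comm} gives one of~\eqref{e:S} with $Z=X$ and $Y=DX\oplus\Pi B$.

\begin{proposition}\label{p:exist}
System~\eqref{e:S} has a finite solution if and only if $K\ne\emptyset$.
\end{proposition}

\begin{proof}
By~\eqref{e:Sa} the columns of $X$ lie in $K$, which proves one direction.

Let $K\ne\emptyset$. For $v\in\R^r$, the set $\{z\in K\colon Qz\le v\}$ is non-empty, closed, bounded from above and stable under $\oplus$. So it has a greatest element $g(v)$. The map $g$ is order preserving and commutes with the addition of constants. Hence it is nonexpansive in the sup-norm, and so continuous.

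Let $c=\max|Q_{sj}|$, and fix $z^0\in K$ with $Qz^0\le0$. Writing $\mu(v)=\min_sv_s$, we have
\[
z^0_j\le g_j(v)-\mu(v)\le c\qquad\text{for all $j$ and $v$}.
\]
Therefore the continuous map $v\mapsto(-\mu(v))\otimes P^\sharp g(v)$ sends $\R^r$ into a cube. By Brouwer's theorem it has a fixed point $v$. Put $z=g(v)$ and $u=P^\sharp z$. Then $u=\mu(v)\otimes v$, so that $uu^-=vv^-$. Define
\[
X=zv^-,\qquad Y=uz^-,\qquad Z=uv^-,\qquad \Pi=u(Bz)^-.
\]
Inequalities~\eqref{e:Sa}, \eqref{e:Sb} and~\eqref{e:Sd} follow from $Az\le Bz$, $Pu\le z$ and $(Bz)^-B\le z^-$, respectively. For~\eqref{e:Sc} we have
\[
QX=Qzv^-\le vv^-=uu^-=uz^-P=YP.
\]
Finally, no coordinate $z_j$ can be increased without violating $Az\le Bz$ or $Qz\le v$. So for each $j$, either $A_{ij}+z_j=(Bz)_i$ for some $i$, or $Q_{sj}+z_j=v_s$ for some $s$. This gives $z^-\le(Bz)^-A\oplus v^-Q$, and~\eqref{e:Se} follows.
\end{proof}

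The matrices in this proof have rank one. A solver may return quite different matrices, and no column of $X$ need be optimal (see Section~\ref{s:ex}). We now show that any solution will do.

\subsection{Reading off the optimum}

Call the constraints \emph{nondegenerate} if no cycle of constraint arcs has weight zero. This assumption will be removed in Subsection~\ref{ss:deg}.

\begin{proposition}\label{p:valid}
If the constraints are nondegenerate, then~\eqref{e:Sd} and~\eqref{e:Se} imply that $Yz\le ZQz$ for all $z\in K$.
\end{proposition}

\begin{proof}
Let $\eta$, $\pi$ and $\zeta$ be corresponding rows of $Y$, $\Pi$ and $ZQ$. Suppose that $c:=\eta z>\zeta z$ for some $z\in K$, and let $J=\{j\colon\eta_j+z_j=c\}$.

Take $j\in J$. Then $\eta_j>\zeta_j$, so by~\eqref{e:Se} there is an $i$ with $\eta_j\le\pi_i+A_{ij}$. Since $z\in K$, there is an $l$ with $A_{ij}+z_j\le B_{il}+z_l$. Using~\eqref{e:Sd} we obtain
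\[
c=\eta_j+z_j\le\pi_i+A_{ij}+z_j\le\pi_i+B_{il}+z_l\le\eta_l+z_l\le c .
\]
Equality holds throughout. So $l\in J$, and there is a constraint arc $j\to l$ of weight $z_j-z_l$. Following such arcs inside $J$, we close a cycle of weight zero, a contradiction.
\end{proof}

For general matrices $W$ and $Z$, the least $\lambda$ for which $Wy\le\lambda\otimes Zy$ has a finite solution is, up to sign, the least value of an MPG. When $WZ\le ZW$, it is given by a formula.

\begin{proposition}\label{p:pencil}
Let $W,Z\in\R^{r\times r}$ satisfy $WZ\le ZW$. Let $E$ be the spectral projector of $Z$, and let $\theta=\rho(EW)-\rho(Z)$.
\begin{enumerate}
\item[(i)] Every finite eigenvector $y$ of $EW$ satisfies $Wy\le\theta\otimes Zy$.
\item[(ii)] If $Wy\le\lambda\otimes Zy$ for some finite $y$, then $\theta\le\lambda$.
\end{enumerate}
\end{proposition}

\begin{proof}
Subtracting $\rho(Z)$ from all entries of both matrices changes neither the hypothesis nor the claims. So assume that $\rho(Z)=0$. By induction $WZ^l\le Z^lW$ for all $l$, and Proposition~\ref{p:proj} gives $WE\le EW$.

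(i) Since $EWy=\theta\otimes y$, the vector $y$ lies in the image of $E$. Hence $Ey=Zy=y$, and
\[
Wy=WEy\le EWy=\theta\otimes y=\theta\otimes Zy .
\]

(ii) The vector $Ey$ is finite, and
\[
EW(Ey)\le EEWy=EWy\le\lambda\otimes EZy=\lambda\otimes Ey .
\]
Therefore $\rho(EW)\le\lambda$.
\end{proof}

\begin{theorem}\label{t:formula}
Let the constraints be nondegenerate, let $(X,Y,Z,\Pi)$ be any finite solution of~\eqref{e:S}, and let $E$ be the spectral projector of $Z$. Then
\[
\lambda^*=\rho(EQX)-\rho(Z),
\]
and $Xy$ is a minimizer for every finite eigenvector $y$ of $EQX$.
\end{theorem}

\begin{proof}
Put $W=QX$. The columns of $X$ lie in $K$, so Proposition~\ref{p:valid} gives $YX\le ZQX$. Together with~\eqref{e:Sc} and~\eqref{e:Sb}, this yields
\[
WZ\le YPZ\le YX\le ZW .
\]
Thus Proposition~\ref{p:pencil} applies. Let $\theta=\rho(EW)-\rho(Z)$.

Let $y$ be a finite eigenvector of $EW$. Then $z=Xy$ lies in $K$ by~\eqref{e:Sa}. By part~(i) and~\eqref{e:Sb},
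\[
Dz=PWy\le\theta\otimes PZy\le\theta\otimes Xy=\theta\otimes z .
\]
So $f(z)\le\theta$.

Conversely, take any $z'\in K$, and put $\lambda=f(z')$ and $y'=Qz'$. We use, in turn, inequality~\eqref{e:Sc}, the inequality $PQz'\le\lambda\otimes z'$ and Proposition~\ref{p:valid}:
\[
Wy'\le YPQz'\le\lambda\otimes Yz'\le\lambda\otimes ZQz'=\lambda\otimes Zy' .
\]
By part~(ii), $\theta\le f(z')$.
\end{proof}

\subsection{Degenerate constraints and integer data}\label{ss:deg}

For $\eps>0$ put $A_\eps=(-\eps)\otimes A$, and let $K_\eps\supseteq K$ be the set of finite solutions of $A_\eps z\le Bz$. A cycle of $k$ constraint arcs gains the weight $k\eps$. So the relaxed constraints are nondegenerate for all small $\eps>0$. By the \emph{relaxed system} we mean~\eqref{e:S} with $A_\eps$ in place of $A$.

For real data we treat $\eps$ as an infinitesimal. That is, as in~\cite{GKS,PSW}, we compute with germs $\alpha+\beta\eps$, ordered lexicographically.

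\begin{proposition}\label{p:germs}
The relaxed system has a finite solution over germs if and only if $K\ne\emptyset$. Applying the formulae of Theorem~\ref{t:formula} to any such solution, and then setting $\eps=0$, gives $\lambda^*$ and a minimizer of $f$ on $K$.
\end{proposition}

\begin{proof}
If there is a solution, setting $\eps=0$ in a column of $X$ gives a point of $K$. Conversely, let $K\ne\emptyset$. By Proposition~\ref{p:exist}, the relaxed system is solvable for every real $\eps>0$. Max has finitely many strategies in its game, so one of them has no negative cycle along a sequence $\eps\to0$. The cycle weights of this strategy are then nonnegative as germs, and shortest paths give a solution over germs.

Computing $\theta=\rho(EQX)-\rho(Z)$ and $z=Xy$ takes finitely many additions, subtractions, comparisons and divisions by integers. So the solution, and this computation, remain valid when $\eps$ is replaced by any sufficiently small positive number. For such numbers, Theorem~\ref{t:formula} gives $z(\eps)\in K_\eps$ and
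\[
f(z(\eps))=\theta(\eps)=\min_{K_\eps}f\le\lambda^*.
\]
Letting $\eps\to0$, we obtain $z(0)\in K$ and $f(z(0))=\theta(0)\le\lambda^*$.
\end{proof}

For integer data no infinitesimal is needed.

\begin{proposition}\label{p:int}
Let the finite data be integer, and let $\eps=1/N^2$. Then the relaxed constraints are nondegenerate, and $K_\eps\ne\emptyset$ if and only if $K\ne\emptyset$. If $z$ minimizes $f$ on $K_\eps$, and $\sigma(i)$ attains the maximum in $(Bz)_i$ for each $i$, then $\lambda^\sigma=\lambda^*$.
\end{proposition}

\begin{proof}
A cycle has at most $N$ arcs, and $0<k\eps<1$ for $1\le k\le N$. This proves nondegeneracy.

Suppose that $K_\eps\ne\emptyset$, and take $z$ and $\sigma$ as stated. Let $\gamma$ be a cycle of $G^\sigma$, with the original weights, that has $k$ constraint arcs. Summing the inequalities satisfied by $z$ along $\gamma$ gives
\[
w(\gamma)+t(\gamma)f(z)\ge-k\eps .
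\]
If $t(\gamma)=0$, then $w(\gamma)\ge0$ by integrality. Hence $K^\sigma\ne\emptyset$, and $K\ne\emptyset$.

By~\eqref{e:lsigma}, $\lambda^*$ is now a fraction with some denominator $t^*\le N$. If $t(\gamma)\ge1$, then $k<N$. Since $f(z)\le\lambda^*$, we get
\[
w(\gamma)+t(\gamma)\lambda^*>-1/N\ge-1/t^* .
\]
The left-hand side is an integer multiple of $1/t^*$, so it is nonnegative. Thus $\lambda(\gamma)\le\lambda^*$ for all cycles of $G^\sigma$, and $\lambda^\sigma=\lambda^*$.
\end{proof}

\begin{algorithm}[h]
\caption{Optimization by one game}\label{a:one}
\begin{algorithmic}[1]
\STATE Make $Q$ finite as in Proposition~\ref{p:finite}. Take $\eps=1/N^2$ for integer data, and an infinitesimal $\eps$ otherwise.
\STATE Solve the relaxed system. If it has no finite solution, report infeasibility.
\STATE Compute the spectral projector $E$ of $Z$, a finite eigenvector $y$ of $EQX$, and $z=Xy$.
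\STATE For integer data, take $\sigma$ as in Proposition~\ref{p:int} and replace $z$ by a minimizer on $K^\sigma$. Otherwise set $\eps=0$ in $z$.
\STATE If the modified objective at $z$ is at most $-\Lambda$, report unboundedness. Otherwise return $z$ and its objective value.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Algorithm~\ref{a:one} is correct by Theorem~\ref{t:formula} and Propositions~\ref{p:finite}, \ref{p:exist}, \ref{p:germs} and~\ref{p:int}. Step~3 takes $O(nr^2)$ operations. Steps~4 and~5 take $O(mn+n^3)$ by Proposition~\ref{p:eval}. For integer data, multiplying the relaxed system by $N^2$ gives integer coefficients of modulus $O(N^2H)=O(n^4M)$. A minimizer for Problem~\ref{prob:pq} is recovered as $x_j=z_j-z_N$.
\end{proof}

\section{Bisection method}\label{s:bis}

In this section we solve only the parametric game of~\cite{PSW}, which is the game of the system
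\begin{equation}\label{e:level}
Az\le Bz,\qquad Dz\le\lambda\otimes z.
\end{equation}
The data are arbitrary real numbers, and $Q$ is not modified. To ensure that Min can always move, we append the void constraint $\max_jz_j\le\max_jz_j$.

A strategy $\tau$ of Min selects for each $j$ an inequality of~\eqref{e:level} with $z_j$ on its left. Let $G_\tau$ retain at each node $j$ only the outgoing arcs that come from the selected inequality. Put
\[
\lambda_\tau=\max_j\ \min\{\lambda(\gamma)\colon\gamma\text{ is a cycle of $G_\tau$ accessible from }j\}.
\]

\begin{proposition}\label{p:tau}
For every $\tau$ we have $\lambda_\tau\le\lambda^*$, and $\lambda_\tau$ can be computed in $O(n^3)$ operations. If $\sigma$ and $\tau$ are optimal strategies in the game of~\eqref{e:level}, then either $\lambda^\sigma\le\lambda$ (``Max wins'') or $\lambda_\tau>\lambda$ (``Min wins'').
\end{proposition}

\begin{proof}
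Add $\lambda$ to the objective arcs. If $z$ is a finite solution of~\eqref{e:level}, then every node has an outgoing arc in $G_\tau$ whose difference constraint holds at $z$. Following these arcs from any node, we reach a nonnegative cycle. So $\lambda_\tau\le\lambda$, and hence $\lambda_\tau\le\lambda^*$.

If all values of the game are nonnegative, then $G^\sigma$ has no negative cycle, and $\lambda^\sigma\le\lambda$. If some node has a negative value, then all cycles of $G_\tau$ accessible from it are negative, and $\lambda_\tau>\lambda$.

To compute $\lambda_\tau$, it suffices to find the least $\lambda(\gamma)$ in each strongly connected component of $G_\tau$. This is $-\infty$ if the constraint arcs of the component form a nonnegative cycle, which Karp's algorithm detects. Otherwise we proceed as in Proposition~\ref{p:eval}, with longest walks and the maximum cycle mean.
\end{proof}

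This allows us to move each new end of the bisection interval to a value $\lambda(\gamma)$.

\begin{algorithm}[h]
\caption{Bisection with evaluation of both players' strategies}\label{a:bis}
\begin{algorithmic}[1]
\STATE Solve the game at $\Lambda$. If Min wins, report infeasibility. Otherwise set $\lambda^{(+)}=\lambda^\sigma$.
\STATE Solve the game at $-\Lambda$. If Max wins, report unboundedness. Otherwise set $\lambda^{(-)}=\lambda_\tau$.
\WHILE{$\lambda^{(-)}<\lambda^{(+)}$}
\STATE Solve the game at $(\lambda^{(-)}+\lambda^{(+)})/2$.
\STATE If Max wins, set $\lambda^{(+)}=\lambda^\sigma$. Otherwise set $\lambda^{(-)}=\lambda_\tau$.
\ENDWHILE
\STATE Return $\lambda^{(+)}$ and a minimizer on $K^\sigma$, where $\sigma$ is the last winning strategy of Max.
\end{algorithmic}
\end{algorithm}

The analysis uses a variant of a lemma of Goemans, which Radzik~\cite{Rad} applied to fractional combinatorial optimization. Below, $\langle\cdot,\cdot\rangle$ is the ordinary scalar product.

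\begin{proposition}\label{p:goemans}
Let $\omega\in\R^\nu$, let $L$ be a positive integer, and let $y^1,\dots,y^k\in\Z^\nu$ satisfy $\|y^i\|_1\le L$. Suppose that the numbers $\delta_i=\langle y^i,\omega\rangle$ are positive and that $\delta_{i+1}\le\delta_i/(2L)$. Then $k<2\nu$.
\end{proposition}

\begin{proof}
Otherwise we may take $k=2\nu$. Put $R=2L$, and consider the $R^{2\nu}$ sums $\sum_ic_iy^i$ with $c_i\in\{0,\dots,R-1\}$. Their $a$th coordinate takes at most $1+(R-1)L_a$ values, where $L_a=\sum_i|y^i_a|$. Since $\sum_aL_a\le\nu R$, the inequality of arithmetic and geometric means bounds the number of distinct sums by $(1+(R-1)R)^\nu<R^{2\nu}$.

So two sums coincide, and $\sum_ic_i\delta_i=0$ for some integers $|c_i|\le R-1$, not all zero. If $c_i$ is the first nonzero coefficient, its term has modulus at least $\delta_i$. The later terms together have modulus less than $(R-1)\delta_i\sum_{j\ge1}R^{-j}=\delta_i$. This is a contradiction.
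\end{proof}

\begin{theorem}\label{t:bis}
Let $\nu$ be the number of distinct finite entries of $A$, $B$ and $D$. Algorithm~\ref{a:bis} solves Problem~\ref{prob:pq} exactly with at most $8\nu\log_2(2n+2)$ games, and $O(mn+n^3)$ further operations per game.
\end{theorem}

\begin{proof}
By~\eqref{e:lsigma} and Proposition~\ref{p:tau}, the reports in steps 1 and 2 are correct, and afterwards $\lambda^{(-)}\le\lambda^*\le\lambda^{(+)}$ always holds. The gap $\Delta=\lambda^{(+)}-\lambda^{(-)}$ is at least halved in each iteration.

Let $\omega\in\R^\nu$ list the distinct finite entries. The weight of a cycle is a signed sum of at most $2N$ of them. Both ends of the interval are finite values $\lambda(\gamma)$ and $\lambda(\gamma')$. Hence
\[
\delta:=t(\gamma)\,t(\gamma')\,\Delta=\langle y,\omega\rangle,\qquad\text{where }y\in\Z^\nu,\quad\|y\|_1\le4N^2,
\]
and $\Delta\le\delta\le N^2\Delta$.

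Let $s=\lceil\log_2(8N^4)\rceil\le4\log_2(2N)$. In $s$ iterations, $\delta$ decreases by a factor of at least $8N^2$. Apply Proposition~\ref{p:goemans} to its values at the start of iterations $1,s+1,2s+1,\dots$. It follows that there are at most $(2\nu-1)s$ iterations. With the two initial games, the total is at most $2\nu s$.
\end{proof}

\section{Newton iterations}\label{s:newton}

\subsection{Formulation}

Let $\Phi^\sigma(\lambda)$ be the minimum cycle mean of $G^\sigma$ after $\lambda$ has been added to the objective arcs, and let $\Phi=\max_\sigma\Phi^\sigma$. These are the non-decreasing functions used in~\cite{PSW}. By the criterion for difference constraints, $\Phi(\lambda)\ge\mu$ if and only if system~\eqref{e:level} has a finite solution after $\mu$ is subtracted from all its right-hand sides. We call this the \emph{tightened system}. No void constraint is appended in this section.

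The Newton scheme starts from the objective value $\lambda_1$ of a feasible point. Its $k$th step takes a strategy $\sigma$ such that
\begin{equation}\label{e:step}
\Phi^\sigma(\lambda)=\Phi(\lambda)\quad\text{for some }\lambda\in[\lambda_k-\tfrac12,\lambda_k],
\end{equation}
and sets $\lambda_{k+1}=\lambda^\sigma$. This description covers both the version with left-optimal strategies and the integer version~\cite[Algorithms 2 and 3]{PSW}.

\begin{theorem}\label{t:newton}
For every integer $\ell\ge4$ there is a pseudolinear problem with $n=4\ell^2+1$, $m=6\ell^2+2$ and integer data of modulus at most $4^{\ell+1}$ that has the following property. Started at the greatest feasible point, the Newton scheme makes at least $2^\ell/(8\ell)$ steps, for every choice of strategies satisfying~\eqref{e:step}.
\end{theorem}

\subsection{A slow family of problems}

We chain $\ell$ blocks, each of which approximately halves its input. The min-max recursion inside a block is modelled on the one that Allamigeon, Benchimol, Gaubert and Joswig~\cite{ABGJ} used to construct long tropical central paths.

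Put $h=2\ell$. The variables are $y$ and $u_{is},v_{is}$ for $1\le i\le\ell$ and $1\le s\le h$. We write $u_{10}=y$, $u_{i0}=u_{i-1,h}$ for $i>1$, and $v_{i0}=0$. The constraints are $y\le2^h$, $\ 0\le u_{\ell h}$ and
\begin{align*}
u_{is}&\le u_{i,s-1}+2^{h-s},\qquad u_{is}\le v_{i,s-1}+2^{h-s},\\
v_{is}&\le\max(u_{i,s-1},v_{i,s-1})-2^{h-s}.
\end{align*}
The entry of $q$ at $y$ is $0$, and its other entries are $2^{h+2}$. All entries of $p$ are $-2^{h+2}$.

\begin{proposition}\label{p:Phi}
Let $\kappa=1+2^{-\ell}+h(2-2^{1-\ell})$, so that $\kappa\ge h$. For $0\le\lambda\le2^h$,
\begin{equation}\label{e:Phi}
\frac{2^{-\ell}\lambda-2}{\kappa}\le\Phi(\lambda)<\frac{2^{-\ell}\lambda+2}{\kappa}.
\end{equation}
The problem has a greatest feasible point, and its objective value is $2^h$.
\end{proposition}

\begin{proof}
Let $h|\mu|\le2^{h-1}$. Define a point $\bar x$ by $y=\lambda-\mu$ and
\begin{align*}
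u_{is}&=\min(u_{i,s-1},v_{i,s-1})+2^{h-s}-\mu,\\
v_{is}&=\max(u_{i,s-1},v_{i,s-1})-2^{h-s}-\mu .
\end{align*}
Every solution of the tightened system is at most $\bar x$. The coordinates of $\bar x$ satisfy
\[
u_{is}+v_{is}=u_{i0}-2s\mu,\qquad v_{is}-u_{is}=|v_{i,s-1}-u_{i,s-1}|-2^{h-s+1}.
\]
Suppose that $|u_{i0}|\le2^{h+1}$, as is true for $i=1$. Induction on $s$ gives $|v_{is}-u_{is}|\le2^{h-s+1}$. So $u_{is}$ and $v_{is}$ both lie within $2^{h-s}$ of $u_{i0}/2-s\mu$, and their moduli are at most $2^{h+1}$. By induction on $i$, this holds in all blocks.

It follows that $\bar x$ satisfies every tightened inequality, except possibly $0\le u_{\ell h}-\mu$. Hence the tightened system is solvable if and only if $\bar x$ satisfies this last inequality. From $|u_{ih}-(u_{i0}/2-h\mu)|\le1$ we obtain
\[
u_{\ell h}-\mu=2^{-\ell}\lambda-\kappa\mu+e,\qquad\text{where }|e|<2 .
\]
Both numbers $\mu=(2^{-\ell}\lambda\pm2)/\kappa$ satisfy $h|\mu|\le2^\ell+2\le2^{h-1}$, and substituting them gives~\eqref{e:Phi}. For $\lambda=2^h$ and $\mu=0$, the point $\bar x$ is feasible, dominates all feasible points, and has objective value $2^h$.
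\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:newton}]
We have $\lambda_1=2^h$. The optimal value is finite because $p$ and $q$ are finite, and $\lambda^*\le2^{\ell+1}<2^{h-1}$ by~\eqref{e:Phi}.

Consider a step with $2^{h-1}<\lambda_k\le2^h$. Let $\sigma$ and $\lambda$ be as in~\eqref{e:step}, and put $\mu=\Phi(\lambda)$. Then $\lambda>2^{\ell+2}$, and~\eqref{e:Phi} gives $0\le\mu\le(2^\ell+2)/h$. In particular $\lambda_{k+1}=\lambda^\sigma\le\lambda_k$.

The cycles of $G^\sigma$ without objective arcs have mean at least $\mu$. Every other cycle has nonnegative weight at the parameter value $\lambda^\sigma$, and so has weight at least $N\mu$ at $\lambda^\sigma+N\mu$. Therefore
\[
\Phi(\lambda^\sigma+N\mu)\ge\Phi^\sigma(\lambda^\sigma+N\mu)\ge\mu .
\]
On the other hand, \eqref{e:Phi} gives $\Phi(\lambda-2^{\ell+2})<(2^{-\ell}\lambda-2)/\kappa\le\mu$. Since $\Phi$ is non-decreasing, $\lambda^\sigma+N\mu>\lambda-2^{\ell+2}$. Using $N/h\le2\ell+1$ and $\ell\ge4$, we conclude that
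\[
\lambda_k-\lambda_{k+1}<\tfrac12+2^{\ell+2}+(2\ell+1)(2^\ell+2)\le4\ell\,2^\ell .
\]
So at least $2^{h-1}/(4\ell\,2^\ell)=2^\ell/(8\ell)$ steps are made before $\lambda_k\le2^{h-1}$.
\end{proof}

\section{Example}\label{s:ex}

We return to the pseudolinear problem solved by bisection and by Newton iterations in~\cite[Section 6.1]{PSW}. With the factorization~\eqref{e:PQ} and the constant $H$ of Proposition~\ref{p:finite}, its data are
\[
A=\begin{pmatrix}-\infty&-2&-\infty\\3&-\infty&-\infty\end{pmatrix},\qquad
B=\begin{pmatrix}1&0&-\infty\\-\infty&1&1\end{pmatrix},
\]
\[
P=\begin{pmatrix}0&-\infty\\-\infty&-\infty\\-\infty&0\end{pmatrix},\qquad
Q=\begin{pmatrix}-H&-H&0\\1&0&-H\end{pmatrix}.
\]
The two cycles of constraint arcs have weights $1$ and $2$, so no relaxation is needed. One solution of~\eqref{e:S} is
\[
X=\begin{pmatrix}0&-2\\2&0\\0&0\end{pmatrix},\quad
Y=\begin{pmatrix}0&-2&0\\2&0&0\end{pmatrix},\quad
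Z=\begin{pmatrix}0&-2\\0&0\end{pmatrix},\quad
\Pi=\begin{pmatrix}-2&-3\\0&-1\end{pmatrix}.
\]
Here $\rho(Z)=0$, $E=Z$ and
\[
EQX=\begin{pmatrix}0&0\\2&0\end{pmatrix}.
\]
This matrix has eigenvalue $1$ and eigenvector $y=(0\ \ 1)^\top$. By Theorem~\ref{t:formula}, the optimal value is $1$. It is attained at $Xy=(0\ \ 2\ \ 1)^\top$, that is, at $x=(-1\ \ 1)^\top$, in agreement with~\cite{PSW}. Both columns of $X$ have objective value $2$, so neither of them is optimal by itself.

\end{document}
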